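# The Cost of a Qualified Majority in Democratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A democratic network is a circuit of simple majority units: the weights are in $\{-1,0,+1\}$, the thresholds only break ties, and no connection is repeated. We ask how many such units are needed to decide whether two thirds of $n$ inputs are positive. The known constructions use a number linear in $n$. We show that the answer is $n^{1/2+o(1)}$, and that no symmetric function needs more.

More generally, the size of the smallest democratic network for a non-constant symmetric function is, up to a factor $n^{o(1)}$, the largest value of $\min\{\sqrt k,\ \sqrt{n+1-k},\ |n+1-2k|\}$ over the levels $k$ at which the function changes. This size is reached by non-degenerate networks of polylogarithmic depth, and the lower bound holds at any depth. For the two-thirds majority we also show that depth 2 requires $\Theta(n)$ units, and that the optimal size with weights up to $W\le n$ is $(n/W)^{1/2}n^{o(1)}$.

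## 1 Introduction

Let $\mathbb B=\{-1,+1\}$. A linear threshold unit with arguments $y_1,\dots,y_r\in\mathbb B$ outputs

$$\operatorname{sgn}(w_0+w_1y_1+\dots+w_ry_r).\tag{1}$$

It is a *majority unit* if $w_1,\dots,w_r\in\{-1,0,+1\}$ and $w_0=\pm\frac12$. Mayoraz [10] introduced *democratic networks*, the feedforward circuits of majority units without repeated connections.

The function *AT-LEAST-k* is true when at least $k$ of the $n$ inputs are positive. It is a single gate in the usual models, but a majority unit cannot shift its threshold. A depth-2 democratic network of size $O(n)$ for this function is given in [10], together with a network of size $O(\log n)$ for the unanimity rule $k=n$. A simple majority thus costs one unit, and unanimity costs very few. This suggests a question about the quotas in between, which does not seem to have been raised:

> How many simple majority votes does it take to enforce a qualified majority?

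The obvious way to move a threshold by $n/3$ is to supply $n/3$ constant units. We will see that $n^{1/2+o(1)}$ units suffice, because the inputs can serve as counterweights for one another, and that $\Omega(\sqrt n)$ are necessary. The same bounds hold for *PARITY*. In this model a two-thirds majority is therefore essentially as hard as any symmetric function. We determine the size of every symmetric function up to a factor $n^{o(1)}$. As in Paturi's theorem on approximate degree [11], the answer depends only on the levels where the function changes.

The classical small circuits for symmetric functions do not give our upper bound. Those of Kautz [8], and the depth-3 circuits of size $O(\sqrt n)$ of Siu, Roychowdhury and Kailath [14], use weights and thresholds that grow with $n$. Counting coins on a balance is a closer problem, and it can be solved with $O(\log^2 n)$ adaptive weighings (see [12]). A network, however, has to provide a unit for every weighing that *might* be made. Our main construction needs only $n^{1/2+o(1)}$ possible weighings.

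The closest lower bounds concern functions with many sensitive edges. Purdy [12] used average sensitivity to show that counting needs $\Omega(\sqrt n)$ non-adaptive weighings, with consequences for threshold circuits. The covering theorem of Sauermann and Xu [13] readily implies that *PARITY* needs $\Omega(\sqrt n)$ majority units. There are also strong bounds on the number of hyperplanes slicing all the edges of the cube [15, 16]. These statements do not apply to the two-thirds majority, whose average sensitivity is exponentially small and whose sensitive edges are all sliced by one hyperplane. We do borrow techniques from [13] and [16], as indicated below.

Section 2 fixes the notation and states the main theorem. The networks are built in section 3, and the matching lower bound is proved in section 4. Section 5 deals with depth 2 and with unanimity. The last section describes the remaining gaps.

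## 2 Symmetric functions and their jumps

For $x\in\mathbb B^n$ and $S\subseteq[n]=\{1,\dots,n\}$, let $x(S)=\sum_{i\in S}x_i$, and let $x^+$ be the number of positive components of $x$. The value $+1$ stands for True, and $\log$ is in base 2. For $N\ge4$ we write

$$\Lambda(N)=2^{C\sqrt{\log N\,\log\log N}},$$

where the absolute constant $C$ may grow from one occurrence to the next. Thus $\Lambda(N)=N^{o(1)}$, and $\Lambda(N)$ absorbs fixed powers of $\log N$.

**Definition 2.1** Let $W$ be a positive integer. A *$W$-network* is a feedforward circuit of units (1) with integer weights $|w_i|\le W$ and thresholds $w_0\in\mathbb Z+\frac12$, $|w_0|<W$. Its *nodes* are its inputs and its units. Two nodes are joined by at most one connection, and connections may jump over layers. One unit is the output, and the *size* is the number of units. The least size of a $W$-network computing $f$ is $s_W(f)$.

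Democratic networks are the 1-networks, and we write $s(f)=s_1(f)$. A network is *non-degenerate* if no two nodes compute the same function.

The *input form* of a unit $j$ is the vector $w^j\in\mathbb Z^n$ of the weights on its connections from the inputs. Connections between two units are called *internal*.

**Definition 2.2** Let $f$ be symmetric, with value $f_i$ when $x^+=i$. An integer $k\in[n]$ is a *jump* of $f$ if $f_{k-1}\ne f_k$. Put

$$\mu(k)=\min\{k,\ n+1-k\},\qquad \beta(k)=|n+1-2k|,$$

and, if $f$ is not constant,

$$\kappa(f)=\max_{k\text{ a jump of }f}\ \min\{\sqrt{\mu(k)},\ \beta(k)\}.$$

**Theorem 2.1** Let $f$ be a non-constant symmetric function of $n\ge2$ variables, and let $\kappa=\kappa(f)$. Then

$$\frac{\kappa}{5}\ \le\ s(f)\ \le\ (\kappa+4)\,\Lambda(\kappa+4)\,\log n .$$

For all sufficiently large $n$, the upper bound is reached by a non-degenerate network of depth $(\log n)^{O(1)}$.

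The only jump of *AT-LEAST-k* is $k$. For fixed $\alpha$ and $\varepsilon>0$, the theorem gives three regimes:

| Quota | Size of the smallest democratic network |
|---|---|
| $k=\lceil n/2+n^\alpha\rceil$, with $0<\alpha\le\frac12$ | $n^{\alpha+o(1)}$ |
| $n/2+\sqrt n\le k\le(1-\varepsilon)n$ | $n^{1/2+o(1)}$ |
| $k=\lceil n-n^\alpha\rceil$, with $0<\alpha<1$ | $n^{\alpha/2+o(1)}$ |

We denote the two-thirds majority, *AT-LEAST*-$\lceil 2n/3\rceil$, by $Q_n$.

## 3 Counting with few units

Constants, copies, negations, and conjunctions or disjunctions of two arguments are all majority units. Ordinary Boolean circuits can therefore be used freely. In particular, arithmetic on numbers of $O(\log N)$ bits costs $(\log N)^{O(1)}$ units.

The central construction computes sums over prefixes of the input.

**Proposition 3.1** Let $N\ge4$, $1\le W\le N$ and $\rho=\lceil\sqrt{NW}\rceil$. Divide $N$ inputs into consecutive *cells* of $\rho$ inputs, the last cell possibly being shorter. Let $P_p$ be the union of the first $p$ cells. There is a $W$-network of size at most $\sqrt{N/W}\,\Lambda(N)$ and depth $(\log N)^{O(1)}$ which, given $x$ and the binary expansion of $p$, computes $x(P_p)$ in binary.

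We first need a device that measures a linear form when its value is small. It works by successive approximation, as in [8]. The counterweights are made of copies and are shared by all the forms that might be measured.

**Lemma 3.2** Let $F$ be a list of $T$ vectors of $\{-1,0,+1\}^n$, and let $R=2^r\ge2$. Suppose that $T$ units, exactly one of which is true, select a member $w$ of $F$. With $O(Tr+R/W)$ further units, a $W$-network can compute in binary the point $v'$ of $[-R,R-1]$ nearest to $v=w^\top x$.

**Proof:** Put $h_0=0$ and define

$$\sigma_i=\operatorname{sgn}\left(v-h_i+\tfrac12\right)\quad(0\le i\le r),\qquad h_{i+1}=h_i+2^{r-1-i}\sigma_i\quad(0\le i<r).$$

Since $|h_i|\le R-1$, replacing $v$ by $v'$ changes no $\sigma_i$. By induction, $h_i-2^{r-i}\le v'<h_i+2^{r-i}$. Hence $\sigma_0,\dots,\sigma_r$ encode the binary digits of $v'+R$.

Once $\sigma_i$ is available, for $i<r$, make $\lceil2^{r-1-i}/W\rceil$ copies of it. Through these copies, any later unit can receive $-2^{r-1-i}\sigma_i$ with admissible weights. There are at most $R/W+r$ copies in all.

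To obtain $\sigma_i$, use one unit $\operatorname{sgn}(u^\top x-h_i+\frac12)$ for each $u\in F$, and pick the selected answer with $O(T)$ binary conjunctions and disjunctions. △

We call this operation a *reading*. It tells whether $v$ is negative, zero or positive, and it gives $v$ exactly when $|v|<R$.

> **Remark 3.1** Let $v_0,\dots,v_m$ be the values at $x$ of a sequence of members of $F$, with $v_0v_m\le0$ and $|v_{p+1}-v_p|<R$ for all $p$. A binary search finds either a zero term or two adjacent terms of opposite signs. In both cases, $O(\log(m+2))$ readings produce an index $p$ and the exact value $v_p$. We call this a *balancing*. The intermediate value argument behind it is that of Knuth [9], and it also appears in the *PARITY* network of [10].
>
> In our applications, $m$ and $R$ are at most $N^{O(1)}$, and the forms have names of $O(\log N)$ bits obtained from $p$ by simple arithmetic. Selecting a form from its name costs $O(T\log N)$ units. A balancing therefore has size $(T+R/W)(\log N)^{O(1)}$ and depth $(\log N)^{O(1)}$.

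A balancing can cut an interval into two parts whose sums have a known difference, so that only the shorter part remains to be counted. Applied directly, this recursion needs a form for every cut of every interval, which is too many. We will instead break the shorter part into a few intervals from a small family.

**Proof of proposition 3.1:** There are $t_0=\lceil N/\rho\rceil\le2\sqrt{N/W}$ cells. Put

$$a=\left\lceil\sqrt{\log N\log\log N}\,\right\rceil,\qquad q=2^a,$$

and let $L$ be the least positive integer with $q^L\ge t_0$. Append empty cells so that there are $t=q^L$ cells. Then $t\le qt_0$ and $L\le1+(\log N)/a$.

For $0\le\ell\le L$, divide the cells into consecutive *$\ell$-blocks* of $q^\ell$ cells. For $\ell<L$, an *$\ell$-run* is a union of consecutive $\ell$-blocks inside one $(\ell+1)$-block. A run may be empty. Writing lengths in base $q$ gives the following property.

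$(*)$ For $\ell\ge1$, any prefix or suffix of the cells of an $\ell$-block is a disjoint union of one $\ell'$-run for each $\ell'<\ell$.

*The forms.* For each run $I$, and each cut of its cells into a prefix $I_1$ and a suffix $I_2$, put the form $x(I_1)-x(I_2)$ in $F$. Either part may be empty. A form is named by three cell boundaries, and all empty runs share the zero form.

There are $t/q^{\ell+1}$ blocks of level $\ell+1$. Each contains at most $q^2$ non-empty $\ell$-runs, and each of these has at most $2q^{\ell+1}$ cuts. Hence

$$T\le2Lq^2t+1\le\sqrt{N/W}\,\Lambda(N).$$

Let $R$ be the power of two with $2\rho<R\le4\rho$, so that $R/W\le8\sqrt{N/W}$.

As the cut moves through a run $I$, the value $x(I_1)-x(I_2)$ goes from $-x(I)$ to $x(I)$ in steps of absolute value at most $2\rho$. One balancing thus finds a cut and the exact value $v=x(I_1)-x(I_2)$. We then have

$$x(I)=2x(I_1)-v=2x(I_2)+v.\tag{2}$$

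*The recursion.* For $0\le\ell<L$ and $0\le c\le a+1$, we build a module $\mathcal M(\ell,c)$. It receives the endpoints of an $\ell$-run $I$ made of fewer than $2^c$ $\ell$-blocks, and returns $x(I)$. In particular, $\mathcal M(\ell,a+1)$ accepts every $\ell$-run.

For $c=0$ the run is empty and the module returns 0. For $c\ge1$ it performs one balancing and chooses whichever of $I_1,I_2$ has fewer cells, taking $I_1$ in case of a tie. This part consists of an $\ell$-run of fewer than $2^{c-1}$ blocks, together with a possibly empty proper prefix or suffix of one $\ell$-block. By $(*)$, its sum is obtained from one copy of $\mathcal M(\ell,c-1)$ and one copy of $\mathcal M(\ell',a+1)$ for each $\ell'<\ell$. Their arguments are computed by rounding the position of the cut. Equation (2) then gives $x(I)$. The arrangement of the modules is fixed, and only their arguments depend on $x$.

*The size.* Let $K(\ell,c)$ be the number of balancings in $\mathcal M(\ell,c)$, and put $S_\ell=1+\sum_{\ell'<\ell}K(\ell',a+1)$. Then

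$$K(\ell,0)=0,\qquad K(\ell,c)=K(\ell,c-1)+S_\ell .$$

It follows that $K(\ell,a+1)=(a+1)S_\ell$, and so $S_\ell=(a+2)^\ell$.

By $(*)$, one module $\mathcal M(\ell,a+1)$ for each $\ell<L$ suffices to compute $x(P_p)$. The total number of balancings is less than

$$(a+2)^L\le(a+2)^{1+(\log N)/a}\le\Lambda(N).$$

Each of them, with its accompanying arithmetic, costs at most $\sqrt{N/W}\,\Lambda(N)$ units. The modules are nested to depth $O(aL)=O(\log N)$, so the depth of the network is polylogarithmic. △

When few inputs are positive, a small set of inputs can serve as a counterweight for all the others.

**Proposition 3.3** For $n\ge2$ and any integer $M\ge4$, the number $\min\{x^+,M+1\}$ can be computed in binary by a democratic network of size at most $\sqrt M\,\Lambda(M)\log n$ and depth $(\log n)^{O(1)}$.

**Proof:** If $n\le4M+2$, use proposition 3.1 (the case $n<4$ is trivial). Otherwise, let $B$ consist of the first $N=4M+2$ inputs. Let $P_0,\dots,P_{t_0}=B$ be its prefixes as in proposition 3.1, with $W=1$.

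Put $A_0=[n]\setminus B$, and fix subsets $A_{i+1}\subseteq A_i$ of size $\lfloor|A_i|/2\rfloor$ until an empty set $A_h$ is reached. Then $h\le1+\log n$. Let $z_i$ be the number of positive inputs in $A_i$, and let $\eta_i=|A_i|\bmod2$. We have

$$D_i:=x(A_i\setminus A_{i+1})-x(A_{i+1})=2z_i-4z_{i+1}-\eta_i.\tag{3}$$

For each $i<h$, consider the sequence

$$D_i-x(P_{t_0}),\ \dots,\ D_i-x(P_1),\ D_i,\ D_i+x(P_1),\ \dots,\ D_i+x(P_{t_0}).$$

These are $O(\sqrt M)$ forms with coefficients in $\{-1,0,+1\}$, and consecutive values differ by at most $\rho=O(\sqrt M)$. If $x^+\le M$, then $|D_i|\le2M+1$ and $x(B)\le-2M-2$, so the two ends have strictly opposite signs.

The network reads both ends and raises an alarm unless their signs are strictly opposite. If they are, a balancing gives the position and exact value of one term, whether or not $x^+\le M$. Proposition 3.1, applied to $B$, gives the prefix sum occurring in this term. Hence $D_i$ is known, and $|D_i|<|x(B)|\le N$.

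Starting from $z_h=0$, the network now computes $z_{h-1},\dots,z_0$ by (3), and raises an alarm if one of them exceeds $M$. It also computes $x(B)$. If no alarm is raised, it knows $x^+$ exactly. If an alarm is raised, then $x^+>M$ and it outputs $M+1$.

All the numbers needed have $O(\log M)$ bits, so each of the $h$ stages costs at most $\sqrt M\,\Lambda(M)$ units and has polylogarithmic depth. △

These networks contain many copies and are therefore degenerate. The next lemma removes the copies at the price of a constant factor.

**Lemma 3.4** Suppose that $f$ is not an input variable and is computed by a democratic network of size $s\le n/12$ and depth $d$. Then $f$ is computed by a non-degenerate democratic network of size at most $5s$ and depth at most $2d$.

**Proof:** Order the nodes by depth, and take as output the first unit computing $f$. Call a unit *redundant* if an earlier node computes the same function. We replace each redundant unit by at most five new units, a signed sum of which equals its output. Its successors are connected to the new units with the corresponding signs.

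Call a function *used* if it is computed by a non-redundant unit or by a new unit already created. At most $5s$ functions are ever used.

Consider a redundant unit, and let $g$ be the first node computing its function. Choose $h=\pm g$ false on at least half of $\mathbb B^n$.

If $h$ is not constant, create the units

$$u=\neg(h\vee x_l),\qquad u'=h\vee\neg x_l,$$

which satisfy $u'-u=h+1$. They differ wherever $h$ is true. Neither is an input variable, since $u$ is false at $(+1,\dots,+1)$ and $u'$ is true at $(-1,\dots,-1)$. Both equal $\neg x_l$ wherever $h$ is false. Three distinct variables agree on only a quarter of the cube, so a given used function equals $u$ or $u'$ for at most two values of $l$. As $10s+1<n$, we can choose $l$ so that $u$ and $u'$ are unused and $x_l$ is not the node $g$.

In all cases, also create the three units $x_i\wedge x_j$, $\ x_i\wedge\neg x_j$ and $\neg x_i$, whose sum is $-1$. Here $(i,j)$ is taken among $\lfloor n/2\rfloor>5s$ disjoint pairs. Each used function excludes at most one pair, so the three functions can be chosen unused.

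If $h$ is constant, it equals the sum of these three units. Otherwise it equals that sum plus $u'-u$. The new units lie at most one level above $g$, so the depth at most doubles. △

**Proof of the upper bound in theorem 2.1:** We first recall the standard way to compute an arbitrary function of $b$ bits with $O(2^{b/2})$ units. Split the bits into two halves, and compute all the minterms of each half. For each minterm of the first half, take its conjunction with the appropriate disjunction of minterms of the second half. Finally, take the disjunction of the results. A disjunction of $r\ge1$ nodes is one majority unit which also receives $r-1$ constant units, and a single pool of $O(2^{b/2})$ constants serves all the disjunctions.

Put $M=\lceil\kappa^2\rceil+4$, and let $R$ be a power of two with $\kappa+2\le R\le2\kappa+4$. Using proposition 3.3 on $x$ and on $-x$, and one reading, compute the three numbers

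$$\min\{x^+,M+1\},\qquad\min\{n-x^+,M+1\},\qquad\text{the point of }[-R,R-1]\text{ nearest to }x([n]).$$

If one of the first two is at most $M$, it determines $f(x)$.

Otherwise $M<x^+<n-M$. This settles whether $x^+\ge k$ for every jump with $\mu(k)\le M$. Any other jump has $\beta(k)\le\kappa$. For such a jump, $x^+\ge k$ means $x([n])\ge2k-n$, where $|2k-n|\le\kappa+1\le R-1$. So in this case the third number determines $f(x)$.

Each of the three numbers has at most $\log M+O(1)$ bits. Hence $O(\sqrt M)$ further units compute $f$. Since $\sqrt M\le\kappa+4$, the size is as claimed, and the depth is polylogarithmic. Since $\kappa\le\sqrt n$, the size is at most $n/12$ for large $n$, and lemma 3.4 applies. △

## 4 A lower bound at any depth

In a small network, the internal connections can shift a threshold only slightly. A unit whose input form has a large value therefore ignores all the other units. We will find a point next to a jump, and a coordinate, such that every unit connected to this coordinate is in that situation.

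**Proposition 4.1** If $k$ is a jump of a symmetric function $f$, then

$$s_W(f)\ \ge\ \frac15\min\left\{\sqrt{\frac{\mu(k)}W},\ \frac{\beta(k)}W\right\}.$$

With $W=1$, this is the lower bound of theorem 2.1. Two lemmas prepare the proof. The first is a standard rounding argument.

**Lemma 4.2** Let $A$ be a real matrix with at most $s$ rows, with columns indexed by $P$, and with entries of absolute value at most $\alpha$. For every $y\in[-1,1]^P$ there is $y'\in\mathbb B^P$ with $\|Ay'-Ay\|_\infty\le\alpha s$.

**Proof:** A vertex of the polytope $\{z\in[-1,1]^P:Az=Ay\}$ has at most $s$ components outside $\mathbb B$. Rounding each of them to a nearest sign moves it by at most 1. △

The second lemma combines matrix scaling with the sign argument of Bang [6]. Rescaling before applying Bang's argument is an idea of Ball [5]. Bang's argument followed by rounding was used on the cube by Yehuda and Yehudayoff [16].

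**Lemma 4.3** Let $\theta\ge2$ be an integer, and let $A=(a_{jp})$ be an integer matrix with rows $J$ and columns $P$. Suppose that $P$ is partitioned into sets $P_j$ $(j\in J)$ of size $\theta$, with $a_{jp}\ne0$ for $p\in P_j$. Then for any real numbers $m_j$ there is $y\in[-1,1]^P$ such that

$$|(Ay)_j-m_j|\ge\theta-1\qquad\text{for all }j\in J.$$

**Proof:** Put $\tau=\theta-1$. For $u\in\mathbb R^P$, let

$$\Phi(u)=\sum_{j}\ln\Big(\sum_pa_{jp}^2e^{u_p}\Big)-\frac1\theta\sum_pu_p .$$

The $j$-th logarithm is at least the maximum, and hence the average, of the $u_p$ with $p\in P_j$. Thus $\Phi\ge0$.

For $\delta>0$, a minimizer of $\Phi(u)+\delta\|u\|_2^2$ satisfies $\delta\|u\|_2^2\le\Phi(0)$ and $\nabla\Phi(u)=-2\delta u$. At this point $\|\nabla\Phi(u)\|_2\le2\sqrt{\delta\Phi(0)}$. Taking $\delta$ small, we obtain $u$ at which every partial derivative of $\Phi$ is at most $1/\tau-1/\theta$. With $\pi_p=e^{u_p}$ and $G_{jh}=\sum_p\pi_pa_{jp}a_{hp}$, this reads

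$$\sum_h\frac{\pi_pa_{hp}^2}{G_{hh}}\le\frac1\tau\qquad\text{for all }p\in P.\tag{4}$$

Choose $\varepsilon\in\mathbb B^J$ maximizing

$$\tau\sum_{j,h}\frac{\varepsilon_j\varepsilon_hG_{jh}}{G_{jj}G_{hh}}-2\sum_j\frac{\varepsilon_jm_j}{G_{jj}} .$$

The matrix $G$ is symmetric, and reversing $\varepsilon_j$ cannot increase this expression. Therefore

$$\varepsilon_j\Big(\tau\sum_{h\ne j}\frac{\varepsilon_hG_{jh}}{G_{hh}}-m_j\Big)\ge0.\tag{5}$$

Define $y_p=\tau\pi_p\sum_h\varepsilon_ha_{hp}/G_{hh}$. The entries of $A$ are integers, so $|a_{hp}|\le a_{hp}^2$, and (4) gives $|y_p|\le1$. Finally, $(Ay)_j=\tau\sum_h\varepsilon_hG_{jh}/G_{hh}$. The term $h=j$ equals $\tau\varepsilon_j$, so (5) gives $\varepsilon_j((Ay)_j-m_j)\ge\tau$. △

**Proof of proposition 4.1:** Replacing $x$ by $-x$ turns the jump $k$ into $n+1-k$, so we may assume that $k=\mu(k)$. Write $\beta=n+1-2k$. Suppose that a $W$-network of size $s\ge1$ computes $f$, with

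$$25s^2W<k,\qquad5sW<\beta .$$

Put $\theta=(3s+3)W$. Since $n>2k$, we have

$$\theta s\le6s^2W<k/4<n/8.\tag{6}$$

*Sorting the units.* For each unit $j$, let $c_j$ be a most frequent value among the components of $w^j$, and let $S_j=\{i:w^j_i\ne c_j\}$. For a set $J$ of units, let $S(J)=\bigcup_{j\in J}S_j$.

Choose $J_0$ minimizing $|S(J)|-\theta|J|$. Put $U=S(J_0)$, and let $J_1$ be the set of the remaining units. Comparison with the empty set gives $|U|\le\theta|J_0|$. Comparison with $J_0\cup J$ gives $|S(J)\setminus U|\ge\theta|J|$ for all $J\subseteq J_1$. By Hall's theorem, there are disjoint sets $E_j\subseteq S_j\setminus U$ of size $\theta$, one for each $j\in J_1$.

Give each $i\in E_j$ a partner $i'$ with $w^j_{i'}\ne w^j_i$, so that the partners are distinct and lie outside $U$ and all the sets $E_h$. This can be done greedily. Indeed, the value $w^j_i$ differs from $c_j$ and so occurs at most $n/2$ times in $w^j$, while at most $2\theta s<n/4$ indices are ever taken.

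Let $P$ be the set of the pairs $(i,i')$, and let $V$ be the set of indices lying neither in $U$ nor in a pair. By (6),

$$|U|+|P|\le\theta s<k,\qquad|V|>3n/4>k.\tag{7}$$

*Choosing the point.* Apply lemma 4.2 to the zero vector to fix $x$ on $U$ in such a way that

$$\Big|\sum_{i\in U}(w^j_i-c_j)x_i\Big|\le2Ws\qquad\text{for all }j\in J_0.\tag{8}$$

On a pair $p=(i,i')$, set $x_i=y_p$ and $x_{i'}=-y_p$, where $y_p\in\mathbb B$ will be chosen shortly. Each pair contains exactly one positive input, whatever $y_p$ is. By (7), we can now fix $x$ on $V$ so that $x^+=k-1$, and some $i_0\in V$ then has $x_{i_0}=-1$.

For $j\in J_1$ we have $(w^j)^\top x=(Ay)_j-m_j$, where $a_{jp}=w^j_i-w^j_{i'}$ and $m_j$ does not depend on $y$. The matrix $A$ satisfies the hypothesis of lemma 4.3, and its entries are at most $2W$ in absolute value. Lemmas 4.3 and 4.2 give $y\in\mathbb B^P$ such that

$$|(w^j)^\top x|\ge\theta-1-2Ws\ge(s+2)W\qquad\text{for all }j\in J_1 .$$

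For $j\in J_0$, all the components of $w^j$ outside $U$ equal $c_j$. Also $x([n])=-(\beta+1)$. If $c_j\ne0$, then (8) yields

$$|(w^j)^\top x|\ge\beta+1-2Ws>3sW\ge(s+2)W .$$

If $c_j=0$, then $w^j_{i_0}=0$.

*Crossing the jump.* We have shown that every unit $j$ satisfies $w^j_{i_0}=0$ or $|(w^j)^\top x|\ge(s+2)W$. Change $x_{i_0}$ to $+1$, and examine the units in topological order.

A unit of the first kind keeps its output if all the earlier units do. For a unit of the second kind, the value of the input form moves by at most $2W$, so it keeps its sign and stays at least $sW$ in absolute value. The threshold and the internal connections together contribute less than $sW$ in absolute value, so this unit also keeps its output.

The output of the network is thus unchanged, although $f_{k-1}\ne f_k$. This is a contradiction. △

This completes the proof of theorem 2.1. One motivation given in [10] is the choice between more bits per connection and more units. For the two-thirds majority, propositions 3.1 and 4.1 give the rate of exchange.

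**Corollary 4.4** For $n\ge6$ and $1\le W\le n$,

$$\Omega\big(\sqrt{n/W}\big)\ \le\ s_W(Q_n)\ \le\ \sqrt{n/W}\,\Lambda(n).$$

**Proof:** For the jump of $Q_n$, both $\mu$ and $\beta$ are $\Theta(n)$. Since $n/W\ge\sqrt{n/W}$, proposition 4.1 gives the lower bound. For the upper bound, compute $x([n])$ by proposition 3.1 and compare it with a constant. △

## 5 Depth two and unanimity

Although the number of units for $Q_n$ can be brought down to $n^{1/2+o(1)}$, the number of internal connections must then be at least linear. The proof adapts the argument of Sauermann and Xu [13] from the whole cube to a single level.

**Proposition 5.1** If a democratic network with $s$ units and $e$ internal connections computes a symmetric function with a jump $k$, then

$$2e+5s\ \ge\ \tfrac19\min\{\mu(k),\beta(k)\}.$$

**Proof:** Assume again that $k=\mu(k)$, and write $\beta=\beta(k)$. Let $e_j$ be the number of internal connections entering unit $j$. Let $H$ be the list of the hyperplanes $(w^j)^\top y=c$, where $w^j\ne0$ and $c$ is an integer with $|c|\le e_j+2$. Its length $N$ is at most $2e+5s$.

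Among the points with $x^+=k-1$, choose $x$ lying on the fewest members of $H$. Let $H_x$ be the list of these members, and $J$ the set of the corresponding units. For each input $i$, put $\gamma_i=(w^j_i)_{j\in J}$.

If $x_i=-1$, then reversing $x_i$ changes the output. The first unit $j$ to change has $w^j_i\ne0$ and $|(w^j)^\top x|\le e_j+2$, so it belongs to $J$. Hence $\gamma_i\ne0$ whenever $x_i=-1$. In particular, $H_x$ is not empty.

Take a maximal family of disjoint pairs $(i,i')$ with $x_i=+1$, $x_{i'}=-1$ and $\gamma_i\ne\gamma_{i'}$, and let $\nu$ be its size. Keep $\nu'\ge\nu/2$ of these pairs for which the first non-zero component of $\gamma_{i'}-\gamma_i$ has the same sign. No non-empty sum of these differences vanishes.

Exchanging the values within any non-empty set of the kept pairs therefore gives a point of the same level which is off some member of $H_x$. By the choice of $x$, this point lies on a member of $H\setminus H_x$. A theorem of Alon and Füredi [2] states that at least $\nu'$ hyperplanes avoiding the origin are needed to cover all the other vertices of $\{0,1\}^{\nu'}$. It follows that $\nu'\le N-1$, and so $\nu\le2N-2$.

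If $\nu=k-1$, then $\mu(k)\le2N$ and we are done. Otherwise, inputs of both signs remain unpaired. By maximality, all the unpaired inputs have the same vector $\gamma_i$, and this vector is non-zero. So for some $j\in J$, the form $w^j$ is constant, equal to $+1$ or to $-1$, outside $2\nu$ components. Consequently

$$\beta+1-4\nu\le|(w^j)^\top x|\le e_j+2\le N,$$

which gives $\beta\le9N$. △

**Corollary 5.2** The smallest depth-2 democratic network for $Q_n$ has size $\Theta(n)$. At any depth, a democratic network of size $o(n)$ for $Q_n$ has $\Omega(n)$ internal connections.

**Proof:** In a minimal depth-2 network, every internal connection enters the output unit, so $e<s$. Both lower bounds now follow from proposition 5.1. Conversely, *AT-LEAST-k* is computed by one unit which receives all the inputs and $\beta(k)$ constants. △

The linear size of the construction in [10, proposition 3.4] is thus optimal at its depth.

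Finally, the factor $\log n$ in theorem 2.1 cannot be dropped, even though $\kappa(n\text{-}AND)=1$. The argument is of the kind used for indecomposable hypergraphs [1], which are closely related to testing whether all coins have the same weight [3].

**Proposition 5.3** $s(n\text{-}AND)\ge(1-o(1))\,\dfrac{\log n}{\log\log n}$.

**Proof:** Consider a network of size $s$, and put $\sigma_j=\sum_iw^j_i$. We use the Steinitz lemma in the form proved in [7] (see also [4]): vectors of $\mathbb R^s$ with sum zero and norm at most 1, for any norm, can be ordered so that all partial sums have norm at most $s$. Apply it in the maximum norm to the vectors $\frac12(w^j_i-\sigma_j/n)_j$, for $i\in[n]$. After reordering the inputs,

$$\Big|\sum_{i\le p}w^j_i-\frac pn\,\sigma_j\Big|\le2s\qquad\text{for all }j\text{ and }p .$$

Call unit $j$ *light* if $|\sigma_j|<18s$. For a light unit, the sum $\sum_{i\le p}w^j_i$ takes at most $14s$ values as $p$ ranges over $0\le p\le n/4$. If $n\ge4(14s)^s$, there are therefore $p<p'\le n/4$ which give the same sums for all the light units.

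Start from $(+1,\dots,+1)$ and reverse the inputs $p+1,\dots,p'$. The input forms of the light units keep their values. Every other input form keeps its sign and has absolute value at least $|\sigma_j|/2-8s\ge s$. As in proposition 4.1, no unit changes its output, which is impossible. Hence $n<4(14s)^s$, and the bound follows. △

## 6 Discussion

The size of every symmetric function in democratic networks is now known up to a factor $n^{o(1)}$. As a quota moves away from one half, its cost grows roughly linearly with the distance, until it reaches about $\sqrt n$. It stays there for all the usual qualified majorities. Near unanimity it falls again, roughly as the square root of the number of dissenters allowed. The network of size $O(\log n)$ given in [10] for unanimity is optimal up to a factor $O(\log\log n)$.

The bounds do not match up to a constant. For the two-thirds majority they differ by a factor $2^{O(\sqrt{\log n\log\log n})}$. This factor comes from a compromise in proposition 3.1: a larger base $q$ reduces the number of balancings but lengthens the list of forms. We do not know whether $\sqrt n\,(\log n)^{O(1)}$ units suffice.

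The role of depth is settled only at its two ends. The two-thirds majority has size $\Theta(n)$ at depth 2 and $n^{1/2+o(1)}$ at polylogarithmic depth. Its size at depth 3 is the first open case.
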